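# A Criterion for the Identifiability of Location-Scale Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** When both the location and the scale of a kernel vary across a population, identifiability asks a distribution on the line to determine a distribution on the plane. We settle this question for kernels whose moment-generating function is a ratio of Gamma functions with commensurable slopes and whose characteristic function decays exponentially. Compactly supported mixing distributions are identifiable if and only if the signed sum of the slopes is nonzero, a property we call *generating-function imbalance*. Thus Weibull, Gumbel, Fréchet, and Gompertz mixtures determine the joint distribution of both parameters. Logistic, Burr, and all other Transformed Beta mixtures do not, although the Logistic kernel satisfies no linear differential or difference equation in its parameters.

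## 1 Introduction

Wind speeds, flood heights, insured losses, and lifetimes are commonly modeled by two-parameter distributions such as the Weibull, Gumbel, and Burr. When data are pooled over sites or individuals, there is rarely a reason for either parameter to be constant. One therefore would like to know whether the pooled distribution determines how both parameters vary.

Powers and Xu (2025) survey the classical identifiability results for continuous mixtures, note the shortage of broadly applicable ones, and propose transferring known results between kernels through their moment-generating functions (MGFs). Every identifiable model in their survey has one free parameter, and their example with two is unidentifiable. Le et al. (2026) subsequently established unidentifiability for many standard two-parameter kernels, in each case by means of an equation that the kernel satisfies in its parameters. These results suggest two possible principles: that a univariate mixture cannot identify two free parameters, or that it can whenever no such equation exists.

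We show that both principles fail for familiar kernels, and give an exact criterion for a class containing the two main families of loss distributions. To our knowledge, the positive half provides the first classical location-scale kernels that are identifiable under arbitrary compactly supported mixing.

Section 2 reviews earlier work. Section 3 states the criterion and proves its sufficiency, and Section 4 applies it to specific kernels. Necessity is proved in the Appendix.

## 2 Location-Scale Mixtures

Let $Z$ have cumulative distribution function $F$, and let $X\mid m,\sigma$ be distributed as $m+\sigma Z$, with free parameters $m\in\mathbb R$ and $\sigma>0$. A mixing distribution $G$ generates the mixture

$$F_G(x)=\int F\left(\frac{x-m}{\sigma}\right)G(dm,d\sigma).\tag{1}$$

Taking logarithms, this also covers positive variables $\theta W^{1/\tau}$ with free scale $\theta=e^m$ and free shape $\tau=1/\sigma$.

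A class of mixing distributions is *identifiable* if $G\mapsto F_G$ is one-to-one on it. A finite signed measure $\mu$ is *null* if $F_\mu=0$. The normalized positive and negative parts of a nonzero null measure are different mixing distributions with the same mixture.

### 2.1 One Free Parameter

Feller (1943) treats Poisson mixtures, and Teicher (1961) treats location, scale, and additively closed families. Jewell (1982) and Heckman and Singer (1984) study Weibull mixtures whose shape is common to all components.

### 2.2 Unrestricted Mixing

If $Z_1,Z_2$ are independent copies of $Z$, then $\sigma_1Z_1+\sigma_2Z_2$ is a location mixture both at scale $\sigma_1$ and at scale $\sigma_2$. Some restriction on $G$ is therefore needed for every kernel. The customary one is compact support.

### 2.3 Equations in the Parameters

If a linear differential or difference-differential operator in the parameters annihilates the kernel, then its adjoint turns test functions into null measures. Le et al. (2026) develop this argument for the Normal, Student, Gamma, Negative Binomial, and other kernels. It also applies to the Laplace and Uniform kernels. For the Normal kernel, Nguyen and Nguyen (2026) characterize the compactly supported null measures. Identifiable parameter sets in that case have empty interior.

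### 2.4 Finitely Many Scales

Shi (2026) proves that compactly supported Logistic mixtures are identifiable when the scale takes finitely many values. Theorem 2.3 of that article shows that the parameter derivatives of the Logistic kernel, of all orders and at any finitely many points, are linearly independent. The argument of Subsection 2.3 thus cannot apply to this kernel.

## 3 Generating-Function Imbalance

### 3.1 Definition

The following class and the quantities $\gamma,\gamma'$ are taken from Janson (2010).

**Definition 1:** $Z$ is of *Gamma type* if, for $z$ near 0,

$$M(z)=\mathrm E\left[e^{zZ}\right]=C_0e^{a_0z}\prod_{j=1}^{n}\Gamma(a_jz+b_j)^{n_j},\tag{2}$$

where all constants are real, $n_j=\pm1$, and the *slopes* $a_1,\dots,a_n$ are nonzero. Put

$$\gamma=\sum_{j=1}^n n_j|a_j|,\qquad \gamma'=\sum_{j=1}^n n_ja_j.$$

We call $Z$ *imbalanced* if $\gamma'\ne0$. We call it *regular* if $\gamma>0$ and all ratios of slopes are rational.

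By Stirling's formula, $\ln|M(iy)|=-\pi\gamma|y|/2+O(\ln|y|)$. Hence $\gamma\ge0$ always, and $\gamma>0$ means that the characteristic function (CF) decays exponentially.

### 3.2 Main Result

**Theorem 1:** Let $Z$ be of Gamma type.

(i) If $\gamma'\ne0$, then identifiability holds in the class of all $G$ under which $\sigma$ is bounded away from $0$ and $\infty$ and

$$\mathrm E_G\left[\exp\left(e^{p|m|}\right)\right]<\infty\quad\text{for every }p>0.\tag{3}$$

(ii) If $Z$ is regular and $\gamma'=0$, then two different continuous, compactly supported mixing densities generate the same mixture.

In particular, for regular $Z$, compactly supported mixing distributions are identifiable if and only if $Z$ is imbalanced.

**Proof:** Part (ii) is proved in the Appendix. For (i), we expand $M$ in a series and show that a null measure must annihilate each term separately.

Let $\mu$ be a null measure such that $|\mu|$ satisfies (3) and is concentrated on $0<\sigma_1\le\sigma\le\sigma_2$. Replacing $(Z,m)$ by $(-Z,-m)$ if necessary, assume $\gamma'=-\beta<0$. Write $z=x+iy$, and let $c,C$ denote positive constants whose values may change.

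*Step 1: Long division.* Applying Euler's reflection formula to the factors of (2) with negative slope gives $M=\Psi U/V$. Here $U$ and $V$ are constant multiples of products of sines, and $\Psi$ is $e^{a_0z}$ times a ratio of Gamma functions with positive slopes. The zeros and poles of $\Psi$ are real and bounded above. By Stirling's formula,

$$\ln|\Psi(\sigma z)|=-\beta\sigma\operatorname{Re}(z\ln z)+O(|x|+\ln|z|),\tag{4}$$

uniformly for $\sigma\in[\sigma_1,\sigma_2]$ and $z\in S=\{|z|>R_0,\ |\arg z|<3\pi/4\}$, with $R_0$ large.

Both $U$ and $V$ are finite linear combinations of exponentials $e^{i\omega z}$ with real frequencies $\omega$. Multiply both by one such term so that the lowest term of $V$ is $1$, and let $\ell$ be the highest frequency of $V$. The frequencies of $U$ span an interval of length $\ell-\pi(\gamma-\gamma')<\ell$.

Set $U_0=U$. Given $U_r$ with lowest term $c_re^{i\omega_rz}$, set

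$$U_{r+1}=U_r-c_re^{i\omega_rz}V.$$

If the frequencies of $U_r$ lie in $[\omega_r,\omega_r+\ell)$, then those of $U_{r+1}$ lie in $(\omega_r,\omega_r+\ell]$ and include the right endpoint. By induction, every $U_r$ is nonzero, and its highest frequency $\omega_r^*$ satisfies

$$\omega_r^*<\omega_r+\ell,\qquad 0<\omega_{r+1}-\omega_r\le\ell.\tag{5}$$

The $\omega_r$ lie in finitely many translates of a finitely generated semigroup of nonnegative numbers, so $\omega_r\to\infty$.

*Step 2: Continuation.* For nonreal $z$, define the holomorphic functions

$$H_r(z)=\int\frac{\Psi U_r}{V}(\sigma z)\,e^{mz}\,d\mu.$$

Since $H_0(iy)$ is the CF of $F_\mu$, we have $H_0=0$ in both half-planes. Moreover,

$$H_r(z)-H_{r+1}(z)=c_r\int\Psi(\sigma z)e^{i\omega_r\sigma z}e^{mz}\,d\mu.\tag{6}$$

The right side is holomorphic on $S$, so every $H_r$ extends holomorphically to $S$.

*Step 3: Each $H_r$ vanishes.* Fix $r$. By (5), we may write $\omega_r=\alpha+\eta$ and $\omega_r^*-\ell=\alpha-\eta$ with $\eta>0$. As $V$ has only real zeros,

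$$|(U_r/V)(\sigma z)|\le Ce^{-\sigma(\alpha y+\eta|y|)}\qquad(|y|\ge1).$$

For $|y|\le1$, we instead bound $H_r$ by summing (6). Condition (3) gives $\int e^{mx}d|\mu|\le C_p(2+|x|)^{|x|/p}$ for every $p\ge1$. Put

$$\zeta=\beta z\ln z-i\alpha z.$$

Combining these bounds with (4), we obtain on $S$

$$\ln|H_r(z)|\le\max_{\sigma_1\le\sigma\le\sigma_2}\sigma\left(-\operatorname{Re}\zeta-\eta|y|\right)+\frac{|x|}{p}\ln(2+|x|)+C_p(|x|+\ln|z|).$$

Now $\operatorname{Re}\zeta=\beta x\ln|z|+O(|y|)$. Hence $|x|\ln|z|+|y|\le C(\operatorname{Re}\zeta+\eta|y|)$ wherever $\operatorname{Re}\zeta\ge0$. Taking $p$ large yields

$$|H_r(z)|\le e^{-c|z|}\quad\text{for large }z\in S\text{ with }\operatorname{Re}\zeta\ge0.\tag{7}$$

We next invert $z\mapsto\zeta$ on a half-plane $\operatorname{Re}\zeta\ge R_1$, with $R_1$ large. Put $\xi=\ln(\zeta/\beta)-i\alpha/\beta$. The map $w\mapsto\xi-\ln w$ is a contraction of the disc $|w-\xi|\le\operatorname{Re}\xi/2$. Its fixed point $w$ is holomorphic in $\zeta$, and $w\sim\ln|\zeta|$. The required inverse is $z(\zeta)=\zeta/(\beta w)$, which takes values in $S$.

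By (7), $H_r(z(\zeta))$ is holomorphic on this half-plane and bounded by $\exp(-c|\zeta|/\ln|\zeta|)$. A nonzero bounded holomorphic function $f$ there must satisfy

$$\int_{-\infty}^{\infty}\frac{\ln|f(R_1+it)|}{1+t^2}\,dt>-\infty$$

(Koosis, 1988, Chapter III). Because $\int^\infty dt/(t\ln t)$ diverges, $H_r=0$.

*Step 4: Recovery of $\mu$.* Fix $y>0$. Equation (6) now gives

$$\int e^{-\omega_ry\sigma}\,\Psi(i\sigma y)\,e^{imy}\,d\mu=0\qquad(r\ge0).$$

By (5), the reciprocals of the positive $\omega_r$ have infinite sum. Müntz's theorem then shows that the functions $e^{-\omega_ry\sigma}$ span a dense subspace of $C[\sigma_1,\sigma_2]$. Since $\Psi(i\sigma y)\ne0$, it follows that $\int u(\sigma)e^{imy}d\mu=0$ for every continuous $u$. Conjugation and continuity extend this to all real $y$, so $\mu=0$. ∎

### 3.3 Special Case: Transformed Gamma Kernels

Let $W_r\sim\mathrm{Gamma}(r,1)$. The Transformed Gamma kernel is the law of $\theta W_r^{1/\tau}$, and the Inverse Transformed Gamma kernel is that of $\theta W_r^{-1/\tau}$.

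**Corollary 1:** Fix $r>0$. For either kernel, the joint distribution of $(\theta,\tau)$ is identifiable among those under which $\tau$ is bounded away from $0$ and $\infty$ and $\mathrm E[\exp(\theta^p)]<\infty$ for every real $p$.

**Proof:** The MGF of $\pm\ln W_r$ is $\Gamma(r\pm z)/\Gamma(r)$, so $\gamma'=\pm1$. ∎

The parameter $r$ cannot be freed as well. The function $\Gamma(r+\sigma z)e^{mz}$ is annihilated by $\partial_\sigma-\partial_r\partial_m$, so Subsection 2.3 applies.

### 3.4 Special Case: Transformed Beta Kernels

The Transformed Beta kernel is the law of $\theta(W_p/W_q)^{1/\tau}$, with independent $W_p$ and $W_q$. It includes the Burr, Dagum, and Log-Logistic kernels.

**Corollary 2:** For all fixed $p,q>0$, Transformed Beta mixtures with free $(\theta,\tau)$ are unidentifiable among continuous, compactly supported mixing densities.

**Proof:** Here $M(z)$ is proportional to $\Gamma(p+z)\Gamma(q-z)$, so $\gamma=2$ and $\gamma'=0$. ∎

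## 4 Examples

### 4.1 Weibull, Fréchet, and Gumbel

Corollary 1 with $r=1$ covers the two-parameter Weibull and Fréchet kernels and, after taking logarithms, the Gumbel kernel. These are the basic models for extreme winds and floods.

On a fixed compact parameter set, $G\mapsto F_G$ is a continuous injection of a compact space, so its inverse is weakly continuous. Any estimator of $G$ supported on that set is therefore consistent whenever its fitted mixture is. This is relevant to methods that mix over both Weibull parameters, such as that of Kottas (2006).

The word "every" in (3) cannot be dropped. Fix $p>0$, take $M(z)=\Gamma(1+z)$, and let $\Phi(z)=\int e^{mz-\cosh(4pm)}dm$. Shifting $m$ by $\pm i/(4p)$ gives

$$\ln|\Phi(z)|\le\frac{|x|\ln(2+|x|)-|y|}{4p}+C(1+|x|).$$

For $\sigma\le1$ we also have $-\ln|\Gamma(1+\sigma z)|\le C\sigma\left(|x|\ln(2+|x|)+|y|\right)+C$. Fourier inversion on vertical lines shows that, for small $\sigma$,

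$$\frac{\Phi(z)}{\Gamma(1+\sigma z)}=\int e^{mz}h_\sigma(m)\,dm,\qquad|h_\sigma(m)|\le C\exp\left(-ce^{3p|m|}\right).$$

If $u\ne0$ is continuous, is supported on a compact interval of such $\sigma$, and has integral zero, then $u(\sigma)h_\sigma(m)$ is a nonzero null density. It satisfies (3) for the given $p$.

### 4.2 Gompertz

The Gompertz survival function is $\exp(-a(e^{bt}-1))$ for $t\ge0$, with $a,b>0$. Suppose two compactly supported mixing distributions, with difference $\mu$, give the same survival curve on some interval of ages. By analyticity, $\int e^a\exp(-ae^{bt})\,d\mu=0$ for all real $t$. Thus $e^a\mu$ is null for $Z=\ln W_1$, with $\sigma=1/b$ and $m=-(\ln a)/b$, and so $\mu=0$.

A single aggregate survival curve therefore determines the joint distribution of the mortality level and the rate of aging.

### 4.3 Weibull → Poisson-Weibull

Let an event count be Poisson with random intensity $Y$. Its Laplace transform at $t$ equals that of $Y$ at $1-e^{-t}$, an instance of the generating-function accessibility of Powers and Xu (2025). The count distribution determines the distribution of $Y$ (Feller, 1943), and conversely. Under compactly supported mixing of $(\theta,\tau)$, Poisson-Weibull mixtures are thus identifiable, whereas Poisson-Burr mixtures are not.

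### 4.4 Logistic

Let $Z=\ln E_1-c\ln E_2$, where $E_1,E_2$ are independent standard Exponential variables and $c>0$ is fixed. Then $M(z)=\Gamma(1+z)\Gamma(1-cz)$. By Theorem 1, compactly supported mixtures are identifiable for every $c$ except $c=1$, which is the Logistic kernel.

Together with Subsection 2.4, this shows that the equations of Le et al. (2026) are not the only obstruction to identifiability. It also shows that the restriction to finitely many scales in Shi (2026) cannot simply be removed.

## 5 Conclusion

For regular kernels of Gamma type, one number read from the MGF decides whether compactly supported location-scale mixtures are identifiable. In particular, the Transformed Gamma and Transformed Beta families, often treated as competing models for the same data, behave in opposite ways.

Theorem 1 does not decide the case of kernels that are neither imbalanced nor regular. The null measures of part (ii) use a wide range of scales, and we do not know whether they exist on every open parameter set. Rates of estimation in part (i) also remain to be determined.

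## Appendix

This appendix proves Theorem 1(ii). We show that signed mixtures using only very small and very large scales fill a certain function space up to finite codimension. Some signed mixture using intermediate scales must then coincide with one of them.

A *cutoff* is a compactly supported smooth function $\chi$ such that $\sup|\chi^{(r)}|\le C_\eta^{r+1}r!^{1+\eta}$ for all $r$ and every $\eta>0$. Its Fourier transform is $O(e^{-|t|^\rho})$ for every $\rho<1$. Cutoffs provide partitions of unity (Hörmander, 1983, Sections 1.3–1.4). Fix a real cutoff $\kappa$ supported in $[-1,1]$ whose integer translates $\kappa_j=\kappa(\cdot-j)$ sum to 1.

### A.1 Normal Form

An affine change of $Z$ only reparameterizes the kernel. By Gauss's multiplication formula and such a change, we may assume that all slopes equal $\pm a$, that $a_0=0$, and that $\pi\gamma/2=1$.

Let $\varphi=A_0M$, where $A_0$ is a nonzero real polynomial. Since $\gamma'=0$, the reflection formula gives

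$$\varphi(\pm z)=\Psi_\pm(z)Q_\pm(z).$$

Here $\Psi_\pm$ is a polynomial times a ratio having equally many Gamma factors of slope $a$ above and below. The function $Q_\pm$ is a constant times a ratio of sines, with $\gamma/(2a)$ more factors below than above.

Choose $A_0$ so that $\Psi_\pm$ has no poles in $\operatorname{Re}z\ge0$. Normalize so that $\Psi_\pm(z)=z^\delta(1+d_\pm/z+O(z^{-2}))$ there as $|z|\to\infty$. The exponent $\delta$ is the same for both signs because $|\varphi(iy)|$ is even. Laplace inversion on the line $\operatorname{Re}z=1/(1+\xi)$ gives

$$\Psi_\pm(z)=z^\delta\left(1+\int_0^\infty e^{-\xi z}\psi_\pm(\xi)\,d\xi\right),\qquad|\psi_\pm(\xi)|\le C(1+\xi)^C.\tag{A1}$$

Multiplying $A_0$ by an even power of $z$ makes $\delta$ as large as we wish without changing $\psi_\pm$ or $Q_\pm$.

The function $e^{-iz}Q_\pm(z)$ is a proper rational function of $e^{2\pi iaz}$ with all poles on the unit circle. Hence

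$$Q_\pm(z)=\sum_{l\ge0}c_l^\pm e^{i\omega_lz}\quad(\operatorname{Im}z>0),\qquad\omega_l=1+2\pi al,\quad c_0^\pm\ne0.\tag{A2}$$

By partial fractions, $c_l^\pm=l^d\left(\sum_ju_jq_j^l+o(1)\right)$, with $d\ge0$, nonzero $u_j$, and distinct unimodular $q_j$. Invertibility of the Vandermonde matrix shows that the indices with $|c_l^\pm|\ge c$ have bounded gaps.

The poles of $\varphi$ are real, nonzero, uniformly separated, and of bounded order. Far from 0 they are those of the periodic factors $Q_\pm$, and their leading Laurent coefficients have order $|x|^\delta$. Let $x_\pm$ be the smallest positive pole of $\varphi(\pm z)$. There is thus an $h>0$ such that, for each sign:

- every interval $[e^{-h}\omega,\omega]$ with $\omega\ge1$ contains an $\omega_l$ with $|c_l^\pm|\ge c$; and
- every interval $[e^{-h}x,x]$ with $x\ge x_\pm$ contains a pole of $\varphi(\pm z)$.

### A.2 Mellin Multipliers

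For scalar or $\mathbb C^2$-valued $f$, write

$$\tilde f(s)=\int f(w)e^{(s-1/2)w}dw,$$

where $s=\frac12+it$ unless stated otherwise. For a multiplier $B(s)$, let $Bf$ be the function with transform $B\tilde f$. Multipliers will be applied only to functions having all derivatives in $L^2$. The coordinates of $\mathbb C^2$ are labeled $\pm$, with unit vectors $\mathbf e_\pm$.

For a polynomial $A$, define the column vector $\mathbf L_A$ by

$$L_A^\pm(s)=\frac1{\Gamma(s)}\int_0^\infty y^{s-1}(A\varphi)(\pm iy)\,dy,$$

and write $\mathbf L_k$ when $A=z^k$.

**Lemma 1:** Suppose that $g_0,g_1,\dots$ are continuous, not all zero, and supported in $[-R,R]$. If, for some $\epsilon>0$,

$$\sup|g_k|\le Ce^{-ck^{1+\epsilon}}\quad\text{and}\quad\sum_k\mathbf L_k\tilde g_k=0,\tag{A3}$$

then Theorem 1(ii) holds.

**Proof:** Put $\sigma=e^{-w}$ and

$$g(m,w)=e^{-w/2}\sum_kg_k(w)\,(-\sigma\partial_m)^kA_0(-\sigma\partial_m)\kappa(m).$$

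The series converges uniformly to a continuous, compactly supported function. Its Fourier transform in $m$ shows that $g\ne0$. The CF of the mixture generated by $g\,dm\,dw$ is $\int e^{imy}\kappa(m)dm$ times

$$S(y)=\int\sum_k(i\sigma y)^k\varphi(i\sigma y)g_k(w)e^{-w/2}dw.$$

Since $\sum_k|\sigma y|^k\sup|g_k|\le e^{o(|y|)}$ and $\varphi(iy)$ decays exponentially, Fubini's theorem gives

$$\int_0^\infty y^{s-1}S(\pm y)\,dy=\Gamma(s)\sum_kL_k^\pm(s)\tilde g_k(s)=0.$$

Thus $S=0$, and the real or imaginary part of $g$ is a nonzero null density. ∎

Now introduce

$$\mathbf F(s)=\frac{\Gamma(s)}{2\pi i}\begin{pmatrix}-e^{i\pi s/2}&e^{-i\pi s/2}\\e^{-i\pi s/2}&-e^{i\pi s/2}\end{pmatrix},\qquad
\mathbf F(s)^{-1}=-\Gamma(1-s)\begin{pmatrix}e^{i\pi s/2}&e^{-i\pi s/2}\\e^{-i\pi s/2}&e^{i\pi s/2}\end{pmatrix}.$$

The matrix $\sqrt{2\pi}\,\mathbf F$ is unitary on $\operatorname{Re}s=\frac12$.

**Lemma 2:** For a sufficiently large fixed $\delta$, the following hold.

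(a) On $\operatorname{Re}s\ge\frac12$, we have $|\mathbf L_k(s)|\le C(|s|+k+\delta)^{k+\delta}$, and the matrix $\mathbf B=(\mathbf L_0,\mathbf L_1)$ has a holomorphic, polynomially bounded inverse. The multipliers $\mathbf L_A$ and $\mathbf B^{\pm1}$ preserve vanishing on any half-line $(b,\infty)$.

(b) Let $g\in C_c^\infty$ vanish on $(-\infty,b)$. Then $(\mathbf F\mathbf L_Ag)^\pm$ vanishes on $(-\infty,b+\ln x_\pm)$. Given $K\ge2$, a sign, and a pole $x\in(0,K]$ of $\varphi(\pm z)$, there is a polynomial $A$, independent of $g$, such that

$$\mathbf F\mathbf L_Ag=g(\cdot-\ln x)\,\mathbf e_\pm\quad\text{on }(-\infty,b+\ln K).$$

Its degree is at most $CK$, and its coefficients are bounded by $K^{CK}$.

(c) If $\mathbf Ff$ vanishes on $(-\infty,b)$ and $r$ is a positive multiple of 4, then

$$\|e^{-r(w-b)}f\|_2\le\|(|s|+r)^r\tilde f\|_2.$$

**Proof:** (a) Rotate the ray $z=iy$ to $\arg z=\pi/4$, insert (A1) and (A2), and integrate termwise. For large $\delta$ everything converges absolutely, and with $v=s+k+\delta$ we obtain

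$$L_k^\pm(s)=(\pm i)^ki^\delta\frac{\Gamma(v)}{\Gamma(s)}\sum_{l\ge0}c_l^\pm\left[\omega_l^{-v}+\int_0^\infty\psi_\pm(\xi)(\omega_l+i\xi)^{-v}d\xi\right].\tag{A4}$$

If $\operatorname{Im}s\le0$, then $|(\omega_l+i\xi)^{-v}|\le|\omega_l+i\xi|^{-\delta}$. The sum therefore tends to $c_0^\pm$ as $\delta\to\infty$, uniformly in such $s$ and in $k$. This gives the bound on $\mathbf L_k$. It also shows that

$$\det\mathbf B=i^{2\delta}\,\frac{\Gamma(s+\delta)\Gamma(s+\delta+1)}{\Gamma(s)^2}\left(-2ic_0^+c_0^-+o(1)\right)$$

is bounded away from zero. For $\operatorname{Im}s\ge0$, use the symmetry

$$L_k^\pm(\bar s)=\overline{L_k^\mp(s)}.\tag{A5}$$

The support statement follows from the Paley-Wiener theorem.

(b) By definition,

$$(\mathbf F\mathbf L_A)^\pm(s)=-\frac1{2\pi i}\int_{-i\infty}^{i\infty}z^{s-1}(A\varphi)(\pm z)\,dz.$$

Indenting the contour slightly to the right of 0 shows that this is entire in $s$ and is $O(e^{\pi|t|/2})$ in vertical strips. For sufficiently negative $\operatorname{Re}s$, it equals the sum of the residues at the positive poles. By this fact, (a), and the Phragmén-Lindelöf principle, it is polynomially bounded in the intervening strip.

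We may therefore move the line of inversion to the left and invert the residue series term by term. Each pole $x$ contributes a combination of derivatives of $g(\cdot-\ln x)$, which proves the first claim. A simple pole with residue $x^{1/2}$ contributes exactly $g(\cdot-\ln x)$.

For the second claim, choose $A$ to cancel all poles of $\varphi$ in $[-K,K]$, except for one simple pole at $\pm x$, and normalize that residue. The bounds on $A$ follow from the properties of the poles listed in A.1.

(c) Put $E=\mathbf Ff$ and $p(s)=s(s+1)\cdots(s+r-1)$. The function $\tilde f=\mathbf F^{-1}\tilde E$ continues to $\operatorname{Re}s<\frac12$, with uniform $L^2$ bounds in vertical strips. Also, $\mathbf F(s)^{-1}=p(s)\mathbf F(s+r)^{-1}$. Since $p$ acts as a differential operator, Plancherel's theorem on $\operatorname{Re}s=\frac12-r$ gives

$$\|e^{-rw}f\|_2=\sqrt{2\pi}\,\|e^{-rw}pE\|_2\le\sqrt{2\pi}\,e^{-rb}\|pE\|_2=e^{-rb}\|pf\|_2.\quad∎$$

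### A.3 Approximate Translations

Lemma 2(b) produces translations after $\mathbf F$ is applied. We also need translations before it is applied, and obtain these on one block of frequencies at a time.

Fix a small $\epsilon>0$. For large $T$, let $I=\pm[T,2T]$, let $N$ be an even integer nearest to $T^{1-2\epsilon}$, and put

$$\Delta(t)=\operatorname{dist}(t,I)^{1-\epsilon/4}.$$

Constants below do not depend on $T$.

**Lemma 3:** For each sign and each $\omega\in[1,T^{4\epsilon}]$, there are $\omega'\in[e^{-h}\omega,\omega]$ and functions $\beta_N,\dots,\beta_{2N}$ supported in $[-1,1]$ such that $|\tilde\beta_k|\le T^{CN}$ and

$$\left|\sum_k\tilde\beta_k(s)\mathbf L_k(s)-(\omega')^{-it}\mathbf e_\pm\right|\le CT^{-\epsilon N/2}e^{\Delta(t)}\qquad(t\in\mathbb R).$$

**Proof:** By (A5), we may assume $I=[-2T,-T]$. Choose $\omega'=\omega_{l_0}$ in the stated interval with $|c_{l_0}^\pm|\ge c$. Put $J=\lceil T^{5\epsilon}\rceil$ and $v=s+N+\delta$. For a polynomial $P(u)=\sum p_nu^n$, formula (A4) gives

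$$\sum_n\frac{p_n\Gamma(s)}{i^{N+n+\delta}\Gamma(v+n)}L^\pm_{N+n}(s)=\sum_{l\ge0}c_l^\pm\omega_l^{-v}\Lambda_l^\pm(P),\tag{A6}$$

where

$$\Lambda_l^\pm(P)=P\left(\frac{\pm1}{\omega_l}\right)+\int_0^\infty\psi_\pm(\xi)\,P\left(\frac{\pm1}{\omega_l+i\xi}\right)\left(1+\frac{i\xi}{\omega_l}\right)^{-v}d\xi.$$

We will choose $P$ to isolate one term on the right of (A6).

The nodes $\pm1/\omega_l$ with $l\le J$ are at least $cJ^{-2}$ apart. For each node $u_0$, let

$$P_{u_0}(u)=\left(1-(u-u_0)^2/9\right)^{J^5}.$$

This polynomial equals 1 at $u_0$ and is at most $e^{-cJ}$ at the other nodes. On the unit disc it is bounded by $\exp(CJ^5|\operatorname{Im}u|)$, and at $u=\pm1/(\omega_l+i\xi)$ we have $|\operatorname{Im}u|\le\min(1,\xi/\omega_l)$.

For $l\le J$, truncate the integral in $\Lambda_l^\pm$ at $\xi=\omega_l$. On the rectangle

$$\Omega=\{|\operatorname{Re}s|\le T/16,\ -9T\le\operatorname{Im}s\le-T/4\},$$

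we have $|(1+i\xi/\omega_l)^{-v}|\le e^{-cT\xi/\omega_l}$ for $\xi\le\omega_l$. Each truncated integral for $P_{u_0}$ is thus $O(J^C/T)$, with an exponent depending only on the kernel. If $\epsilon$ is small enough, the matrix of truncated functionals applied to the $P_{u_0}$ differs from the identity by $o(1)$ in norm.

Inverting this matrix gives a combination $P$ of the $P_{u_0}$, with bounded holomorphic coefficients on $\Omega$, for which the truncated functional with index $l_0$ and the chosen sign is 1, and all the others are 0. Its degree is at most $2J^5\le N$.

On $\Omega\cap\{\operatorname{Re}s=\frac12\}$, the omitted integrals are $O(e^{-cT})$, and $|\Lambda_l^\pm(P)|\le Cl^C$ for $l>J$. Multiply (A6) by $(\omega')^{N+\delta+1/2}/c_{l_0}^\pm$. We obtain functions $b_k$, holomorphic and bounded by $T^{CN}$ on $\Omega$, such that on this segment

$$\left|\sum_kb_k\mathbf L_k-(\omega')^{-it}\mathbf e_\pm\right|\le T^{CN}e^{-cT}+C\sum_{l>J}l^C\left(\frac{\omega'}{\omega_l}\right)^N\le T^{-\epsilon N/2}.$$

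It remains to obtain compact support. Take a cutoff $0\le\chi\le1$ supported in $[-8,-\frac13]$ and equal to 1 on $[-4,-\frac12]$. Let $\beta_k^0$ have transform $\chi(t/T)b_k(s)$. Cauchy's estimates give

$$\left|\partial_t^r\left(t^n\chi(t/T)b_k\right)\right|\le T^{CN}(CT)^n\left(C_\eta r^{1+\eta}/T\right)^r.$$

Integrating by parts and optimizing over $r$, we find

$$|\partial_w^n\beta_k^0(w)|\le T^{CN}(CT)^n\exp\left(-(T|w|)^{1-\epsilon/2}\right)\qquad(|w|\ge\tfrac12).$$

Let $\beta_k$ be $\beta_k^0$ times a cutoff supported in $[-1,1]$ and equal to 1 on $[-\frac12,\frac12]$. Leibniz's rule and optimization over $n$ give

$$|\tilde\beta_k-\tilde\beta_k^0|\le T^{CN}\exp\left(-c(T+|t|)^{1-\epsilon/2}\right).$$

By Lemma 2(a), this change affects $\sum_k\tilde\beta_k\mathbf L_k$ by at most $T^{-N}$. Finally, $T^{-\epsilon N/2}e^{\Delta(t)}\ge1$ wherever $\chi(t/T)\ne1$. ∎

### A.4 Construction of the Null Measure

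Fix $R$ large compared with $1$, $h$, and $|\ln x_\pm|$. Put $\|f\|=\|e^{|t|^{1-\epsilon}}\tilde f\|_2$. Let $\mathcal Y$ be the Hilbert space of $\mathbb C^2$-valued $f$ with $\|f\|<\infty$ such that

$$f=0\text{ on }(R,\infty),\qquad(\mathbf Ff)^\pm=0\text{ on }(-\infty,-R+\ln x_\pm).\tag{A7}$$

This is a weighted variant, in logarithmic coordinates, of the Sonine spaces of de Branges (1968). By Lemma 2, $\mathbf L_Ag$ satisfies (A7) whenever $g$ is smooth and supported in $[-R,R]$.

Starting from $f\in\mathcal Y$, we will subtract terms $\mathbf L_kg$, where $g$ depends linearly on $f$ and is supported in

$$\mathcal W=[-R,-R/4]\cup[R/4,R].$$

*Step 1: Moving the endpoints.* Take a cutoff $\chi$ equal to 1 on $[-R,-R/3]$ and to 0 on $[-R/4,\infty)$. For each sign, apply Lemma 2(b) with $x=x_\pm$, $K=e^R$, and

$$g(w)=\chi(w)(\mathbf Ff)^\pm(w+\ln x_\pm),$$

and subtract the resulting $\mathbf L_Ag$ from $f$. Also subtract $\mathbf B[\chi(-\cdot)\mathbf B^{-1}f]$. By Lemma 2(a,b), the remainder $f_0$ vanishes on $(R/2,\infty)$, and $\mathbf Ff_0$ vanishes on $(-\infty,-R/2)$. Moreover,

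$$\|(1+|t|)^{-C}e^{|t|^{1-\epsilon}}\tilde f_0\|_2\le C\|f\|.$$

Lemma 2(c) gives $\|e^{-4w}f_0\|_2\le C\|f\|$. By Rellich's criterion, $f\mapsto f_0$ is compact from $\mathcal Y$ to $L^2$.

*Step 2: Frequency blocks.* Partition $\mathbb R$ into a large central interval $I_0$ and dyadic blocks $I=\pm[T,2T]$. Let $k_I$ be $\kappa$ times the inverse transform of $\mathbf 1_I$. Since $\kappa(0)=1$, we have $f_0=\sum_Ik_I*f_0$ in $L^2$, with $I_0$ included in the sum.

Fix a dyadic block. Write $u\prec D$ if

$$\|e^{|t|^{1-\epsilon}+\lambda\Delta(t)}\tilde u\|_2\le C_\lambda D\quad\text{for every }\lambda\ge0.$$

Translations and $\mathbf F^{\pm1}$ preserve this relation. So does multiplication by $\kappa_j$, uniformly in $j$, by subadditivity of $|t|^\rho$ for $\rho<1$.

A multiplier bounded by $(T+|t|)^r$, with $r\le CT^{1-\epsilon/2}$, replaces $D$ by $(3T)^rD$. Indeed, $r\ln(1+\operatorname{dist}(t,I)/T)\le\Delta(t)$ for large $T$.

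The function $W=k_I*f_0$ satisfies $W\prec T^C\|f\|$. It vanishes on $(R/2+1,\infty)$, and $\mathbf FW$ vanishes on $(-\infty,-R/2-1)$.

*Step 3: Removing the left part of $\mathbf FW$.* Put $K=T^{1-3\epsilon}$. For each sign and each integer $j\in[-R/2-2,\ln K-R]$, choose a pole $x$ of $\varphi(\pm z)$ with

$$j+3R/4-h\le\ln x\le j+3R/4.$$

The function $g=(\kappa_j(\mathbf FW)^\pm)(\cdot+\ln x)$ is supported in $[-R,-R/4]$. Subtract from $W$ all the corresponding terms $\mathbf L_Ag$ supplied by Lemma 2(b).

The remainder $W'$ vanishes on $(R/2+1,\infty)$ and satisfies

$$W'\prec T^{CK}\|f\|,\qquad\mathbf FW'=0\text{ on }(-\infty,\ln K-R-1).\tag{A8}$$

*Step 4: Removing the right part of $W'$.* For each sign and each integer $j\le R/2+2$ with $\omega=e^{3R/4-j}\le T^{4\epsilon}$, apply Lemma 3. Subtract $\sum_k\mathbf L_kg_k$, where

$$g_k=\beta_k*(\kappa_jW'^{\pm})(\cdot-\ln\omega').$$

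These functions are supported in $[R/4,R]$. There are $O(\ln T)$ such pieces, and each is reproduced with an error $\prec T^{CK-\epsilon N/2}\|f\|$.

The pieces left untreated have $e^j\le CT^{-4\epsilon}$. Apply Lemma 2(c) to (A8), with $r$ a multiple of 4 nearest to $T^{1-\epsilon/2}$. This gives

$$\|\kappa_jW'\|_2\le(Ce^jT^{3\epsilon})^r\,T^{CK}\|f\|.$$

Now $\|u\|^2\le\|\tilde u\|_2\|e^{2|t|^{1-\epsilon}}\tilde u\|_2$ by the Cauchy-Schwarz inequality, and $|t|^{1-\epsilon}\le2T^{1-\epsilon}+\Delta(t)+1$. Hence

$$\|\kappa_jW'\|\le Ce^{T^{1-\epsilon}}(Ce^jT^{3\epsilon})^{r/2}\,T^{CK}\|f\|.$$

The sum over the untreated $j$ is at most $e^{-r}\|f\|$ for large $T$.

Since $K=o(N)$, the total remainder $\mathcal E_If$ from the block satisfies

$$\|\mathcal E_If\|\le e^{-N}\|f\|.\tag{A9}$$

Write everything subtracted in Steps 3 and 4 as $\sum_{k\le2N}\mathbf L_kg_k^I$. Then $g_k^I\prec T^{CN}\|f\|$. As $|t|^{1-\epsilon}+\Delta(t)\ge T^{1-\epsilon}-1$ and $N\ln T=o(T^{1-\epsilon})$, Fourier inversion gives

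$$\sup|g_k^I|\le e^{-T^{1-\epsilon}/2}\|f\|.\tag{A10}$$

*Step 5: The Fredholm alternative.* Define

$$\mathcal Ef=k_{I_0}*f_0+\sum_{I\ne I_0}\mathcal E_If.$$

For a fixed block, we also have $W\prec C_T\|f_0\|_2$. Each summand, including the central one, is thus bounded in norm by a multiple of $\|f_0\|_2$, and so is a compact operator by Step 1. By (A9), $\mathcal E$ is compact. Furthermore, $\mathcal Ef$ is an $L^2$ limit of functions satisfying (A7), namely $f$ minus finitely many of the subtracted terms. Hence $\mathcal E$ maps $\mathcal Y$ into itself.

Collecting all subtracted terms, $f-\mathcal Ef$ has transform $\sum_k\mathbf L_k\tilde g_k$, with every $g_k$ continuous and supported in $\mathcal W$. A block contributes to $g_k$ only if $k\le2N$, which forces $T^{1-\epsilon}\ge ck^{1+\epsilon}$. Thus (A10) yields the bound in (A3).

By the Riesz-Schauder theorem, the range of $\mathrm{Id}-\mathcal E$ has finite codimension in $\mathcal Y$. The cutoffs $g$ supported in $(-R/4,R/4)$ form an infinite-dimensional space, and $\mathbf L_0g\in\mathcal Y$ for each of them. Consequently, some such $g\ne0$ satisfies $\mathbf L_0g=f-\mathcal Ef$ for an $f\in\mathcal Y$.

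Take the functions $g_k$ belonging to this $f$, and replace $g_0$ by $g_0-g$. The resulting sequence satisfies (A3). It is nonzero because its first member equals $-g$ on $(-R/4,R/4)$. Lemma 1 completes the proof of Theorem 1(ii). ∎

## References

de Branges, L., 1968, *Hilbert Spaces of Entire Functions*, Prentice-Hall, Englewood Cliffs, NJ, USA.

Feller, W., 1943, "On a General Class of 'Contagious' Distributions", *Annals of Mathematical Statistics*, 14, 4, 389-400.

Heckman, J. and Singer, B., 1984, "The Identifiability of the Proportional Hazard Model", *Review of Economic Studies*, 51, 2, 231-241.

Hörmander, L., 1983, *The Analysis of Linear Partial Differential Operators I*, Springer, Berlin, Germany.

Janson, S., 2010, "Moments of Gamma Type and the Brownian Supremum Process Area", *Probability Surveys*, 7, 1-52.

Jewell, N. P., 1982, "Mixtures of Exponential Distributions", *Annals of Statistics*, 10, 2, 479-484.

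Koosis, P., 1988, *The Logarithmic Integral I*, Cambridge University Press, Cambridge, UK.

Kottas, A., 2006, "Nonparametric Bayesian Survival Analysis Using Mixtures of Weibull Distributions", *Journal of Statistical Planning and Inference*, 136, 3, 578-596.

Le, D., Bariletto, N., Rinaldo, A., and Ho, N., 2026, "Partial Differential Equation Barriers to Identifiability in Infinite Mixture Models", arXiv:2608.08597.

Nguyen, N. N. and Nguyen, X., 2026, "Identifiability of Infinite Location-Scale Gaussian Mixtures", arXiv:2611.29836.

Powers, M. R. and Xu, J., 2025, "A Criterion for Extending Continuous-Mixture Identifiability Results", arXiv:2503.03536.

Shi, Z., 2026, "Finite and Compactly Supported Mixtures of Multivariate Logistic Laws", arXiv:2612.10568.

Teicher, H., 1961, "Identifiability of Mixtures", *Annals of Mathematical Statistics*, 32, 1, 244-248.
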